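# Learning Sparse Metrics from Fewer Triplets than Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric learning in high dimension usually combines two constraints: the learned matrix is positive definite (PD), and only some pairs of features interact. This raises two questions. How many training examples does the PD constraint save, and which pattern of interactions is cheapest to learn?

We answer both for noisy triplet comparisons with well-conditioned features. Without the PD constraint, sample complexity is proportional to the number of parameters. With it, we show that sample complexity is governed by the largest *nearly regular subgraph* of the interaction graph. This determines the minimax risk of every sparsity pattern on $d$ features, at every sample size, within a factor $O(\log^3 d)$. The rate is attained in polynomial time when the pattern is known, and by an exhaustive learner when nothing is known about it.

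For the structure of sparse-COMET, where every interaction involves one of $s$ hub features, we find the risk up to constants. Squared error $\varepsilon$ takes $\Theta(d/\varepsilon+\min\{sd/\varepsilon,\ s^2/\varepsilon^3\})$ triplets, against $\Theta(sd/\varepsilon)$ without the PD constraint. This structure is also optimal: no pattern with as many interactions is easier to learn by more than a constant factor.

**Keywords:** Metric learning, Structured sparsity, Positive definite matrix, Minimax risk, Almost-regular subgraphs

## 1. Introduction

A learned similarity $x^\top Wy$ has about $d^2/2$ parameters, so in high dimension it must be given some structure. Requiring $W$ to be PD turns the similarity into an inner product of extracted features. Requiring $W$ to be sparse limits which features interact.

Atzmon, Shalit and Chechik (2015) combined these requirements in sparse-COMET. Every feature keeps a diagonal weight, and a few features, which we call *hubs*, may interact with all the others. Their experiments found that this structure loses very little precision. They also found that their dense PD learner performs about as well as OASIS (Chechik et al., 2010), which drops the PD constraint. Their analysis concerns optimization. It leaves open whether the constraint has statistical value, and whether hubs are a good way to spend a budget of interactions.

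Counting parameters suggests that neither choice matters. The PD matrices with a given pattern form an open subset of the symmetric matrices with that pattern, and all patterns with the same number of interactions have the same dimension.

This paper shows that the count can be wrong by a polynomial factor, and determines when. An interaction pattern is a graph on the features. The PD constraint saves samples to the extent that, in every set of features, a small fraction of hubs covers most of the edges. The sparse-COMET pattern is the extreme case. With $\sqrt d$ hubs it has about $d^{3/2}$ parameters, yet $O(d)$ triplets suffice for any fixed accuracy, as they do for a diagonal metric.

The reason lies in the Schur complement condition, which COMET uses to choose its step size. That condition forces the interactions of a small set of features to lie mostly in the leading eigenspace of the metric on the remaining features. We combine this fact with a decomposition that applies to every graph.

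## 2. Related work

Generalization bounds for metric learning are usually stated in terms of the dimension or a norm of the metric (Verma and Branson, 2015; Cao et al., 2016). Liu and Bellet (2018) give bounds that depend on the sparsity of the solution. The closest work is that of Jain, Mason and Nowak (2017), who prove minimax bounds for learning from noisy triplets over trace-norm and $\ell_{1,2}$ balls. Slawski et al. (2015) show that semidefiniteness can replace a trace-norm penalty. These results do not yield the savings found here. Our classes contain $I/\sqrt d$, which has the largest possible rank and trace, and their members can have far more nonzero entries than there are samples. Hub patterns also appear in graphical models (Mohan et al., 2014; Tan et al., 2014).

A second line of work describes minimax risks through local metric entropy (Birgé, 1983; Neykov, 2023). It leaves the entropy of each particular class to be found, which is the main task here. Neykov (2025) gives polynomial-time estimators for certain symmetric convex bodies by successive refinement. Our learner also refines its estimate in stages. Its penalty is an overlapping group norm in the sense of Jacob et al. (2009), built from trace norms of submatrices as in Richard et al. (2014).

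Several other ideas are borrowed. Nearly regular subgraphs go back to Erdős and Simonovits (1970). Expressing part of a semidefinite matrix through its own columns underlies the Nyström method (Williams and Seeger, 2001). Our lower bound uses Grothendieck's inequality to discard a few bad vertices, as do Le et al. (2017).

## 3. The learning setup

We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, operator and trace norms. Throughout, $d\ge2$ and $L=1+\lceil\log_2d\rceil$, so $L\le d$.

A triplet consists of a query $q$ and two candidates $p,p'\in\mathbb R^d$. Let $X$ be the symmetric part of $q(p-p')^\top$, so that $\langle X,W\rangle=q^\top Wp-q^\top Wp'$ for symmetric $W$. We observe $n$ independent copies of $(X,y)$, where the label $y\in\{\pm1\}$ satisfies

$$\Pr(y=1\mid X)=\sigma(\langle X,W^*\rangle),\qquad \sigma(t)=1/(1+\exp(-t)).$$

The unknown matrix $W^*$ is symmetric with $\|W^*\|\le1$. We assume that there is a known constant $\kappa$ such that every symmetric $V$ with $\|V\|=1$ satisfies

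$$\mathbb E\langle X,V\rangle^2\ge\kappa^{-2},\qquad \mathbb E\exp(|\langle X,V\rangle|/\kappa)\le2. \tag{1}$$

This holds for independent centered sub-Gaussian points with covariance bounded below. Their coordinates may be dependent. It also holds when squared Mahalanobis distances between standard Gaussian points are compared. Only Eq. (1) is used below. The positive constants $c,C$ depend only on $\kappa$ and may change from line to line.

Let $F(W)=\mathbb E\log(1+\exp(-y\langle X,W\rangle))$ be the expected triplet log-loss. Then $\nabla F(W^*)=0$, and there are constants $0<\alpha<\beta$, depending only on $\kappa$, with

$$\alpha\|V\|^2\le\nabla^2F(W)[V,V]\le\beta\|V\|^2\qquad\text{whenever }\|W\|\le1 \tag{2}$$

(Appendix B). Squared error and excess loss therefore agree up to constants. The minimax risk of a class $\mathcal K$ is

$$\mathrm{Risk}_n(\mathcal K)=\inf_{\widehat W}\ \sup_{W^*\in\mathcal K}\ \mathbb E\|\widehat W-W^*\|^2 .$$

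A *pattern* is a graph $G$ on the $d$ features. Let $\mathcal S_G$ be the set of symmetric matrices of norm at most one whose off-diagonal entries vanish outside $G$, and let

$$\mathcal K_G=\{W\in\mathcal S_G:\ W\succeq0\}.$$

This is the closure of the set of PD matrices in $\mathcal S_G$, and it has the same minimax risk. We write $v(H)$, $e(H)$ and $\Delta(H)$ for the number of vertices, the number of edges and the maximum degree of a graph $H$. Without the PD constraint, standard arguments (Appendices C and D) give

$$\mathrm{Risk}_n(\mathcal S_G)\asymp\min\{1,\ (d+e(G))/n\}. \tag{3}$$

## 4. Learning a PD metric with a given pattern

The *regularity* of a graph with at least one edge is the ratio of its average degree to its maximum degree:

$$\mathrm{reg}(H)=\frac{2e(H)}{v(H)\Delta(H)}\in(0,1].$$

Define

$$\Phi_n(G)=\min\Big\{1,\ \frac dn+\max_{H\subseteq G}\ \min\Big\{\frac{e(H)}n,\ \sqrt{\mathrm{reg}(H)}\Big\}\Big\}.$$

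The subgraphs $H$ need not be induced or spanning. The maximum is zero if $G$ has no edges.

**Theorem 1 (Every pattern)** *For every graph $G$ and every $n$,*

$$c\,\Phi_n(G)\ \le\ \mathrm{Risk}_n(\mathcal K_G)\ \le\ CL^3\,\Phi_n(G).$$

*The upper bound is attained in polynomial time. If $W^*$ lies outside $\mathcal K_G$, the same learner has risk at most $CL^3\Phi_n(G)+C\,\mathrm{dist}(W^*,\mathcal K_G)^2$.*

The upper bound is proved in Appendix B and the lower bound in Appendix C. We now describe the learner.

### 4.1 Splitting the pattern into a core and hub blocks

Call $G$ *$(R,\delta)$-light* if every subgraph of regularity at least $\delta$ has fewer than $R$ edges. Suppose that $\Phi_n(G)\le\phi\le1/4$, and set

$$R=\lceil2n\phi\rceil,\qquad \delta=\text{the power of two in }(\phi^2,2\phi^2]. \tag{4}$$

Then $d\le R\le3n\phi$ and $\delta\le1/8$. By the definition of $\Phi_n$, the graph $G$ is $(R,\delta)$-light. We use these values of $R$ and $\delta$ from now on.

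**Lemma 2 (Decomposition)** *One can find in polynomial time a partition $T_0,\dots,T_{L-1}$ of the features, a set $E_0$ of at most $L^2R$ core edges, and a family of blocks $(A,B,m)$, with the following properties.*

1. *Each block has $A=T_l$ and $B\subseteq T_{l'}$ for some $l'<l$. Each pair $(l,l')$ is used at most once.*
2. *The edges outside $E_0$ are exactly those joining the sets $A$ and $B$ of some block.*
3. *The integer $m\ge1$ satisfies $|A|\le8\delta m$ and $m\le2d$.*
4. *Each $j\in B$ has at most $R/m$ neighbors in $A$. The set $N_j$, consisting of $j$ and its neighbors in $B$, has size at most $10R/m$.*

See Appendix A for the proof. The core is small enough to learn entry by entry. The blocks may hold far more than $R$ edges, and they are where the PD constraint is needed.

### 4.2 A norm for the difference of two metrics

Let $W\succeq0$, let $A,B$ be disjoint sets of features, and let $Q$ be an orthogonal projector on $\mathbb R^B$. Then

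$$\|W_{AB}Q\|^2\le\sqrt{|A|}\ \|W_{AA}\|\ \|QW_{BB}Q\|_{\rm op}. \tag{5}$$

To see this, take $i\in A$ and put $x=QW_{Bi}$. Cauchy–Schwarz for the form $W$ gives

$$\|x\|^4=(W_{iB}x)^2\le W_{ii}\,x^\top W_{BB}x\le W_{ii}\|QW_{BB}Q\|_{\rm op}\|x\|^2 .$$

Divide by $\|x\|^2$ when it is nonzero, sum over $i$, and use $\mathrm{tr}\,W_{AA}\le\sqrt{|A|}\,\|W_{AA}\|$.

Thus, when $A$ is small, the rows of $W_{AB}$ lie close to the leading eigenspace of $W_{BB}$. They are then close to combinations, with controlled coefficients, of the rows of $W_{BB}$. Those rows are unknown, but their supports lie in the known sets $N_j$.

This suggests the following norm. Let $P_G$ set to zero all off-diagonal entries outside $G$. For a symmetric $U$ with pattern $G$, consider the decompositions

$$U=U_0+\sum_{\rm blocks}\ \sum_{j\in B}P_G(U_j+U_j^\top).$$

Here $U_0$ is symmetric and supported on the diagonal and the core. Each block has its own matrices $U_j$, supported on $A\times N_j$. Taking the minimum over all decompositions, define

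$$\gamma(U)=\min\ \max\Big\{\|U_0\|,\ \ \frac1L\sum_{\rm blocks}\frac1{\sqrt m}\sum_{j\in B}\|U_j\|_*\Big\}. \tag{6}$$

Algorithm 1 applies this penalty to each *update* of the metric. For Theorem 1 we run it with $\mathcal K=\mathcal K_G$ and $w=CL^3R$.

---

**Algorithm 1** Penalized updates

1. **input:** triplets, a closed convex set $\mathcal K$, a norm $\gamma$, a number $w\ge1$.
2. **initialize:** $W_0=0$, $\theta=1-\alpha/\beta$, $\lambda=(1-\theta)^2/8$, $\omega=(3+\theta)/4$.
3. **for** $k=0,1,\dots$, while $n_k=\lceil w\,\omega^{-2k}\rceil$ unused triplets remain:
4. &emsp;Let $g$ be $-1/\beta$ times the average log-loss gradient at $W_k$ on $n_k$ unused triplets.
5. &emsp;Compute $U=\arg\min_U\ \|g-U\|^2+\lambda\gamma(U)^2$.
6. &emsp;Let $W_{k+1}$ be the projection of $W_k+U$ onto $\mathcal K$.
7. **return** the last iterate.

---

**Running time.** There are $O(\log n)$ rounds. Each solves two semidefinite programs of size polynomial in $d$. Inverse-polynomial accuracy suffices, because errors enter the contraction in Eq. (7) additively.

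**An example.** Hub interactions cannot in general be discarded as small. Take $s$ hubs, joined to every vertex of $s$ disjoint cliques of size $\sqrt s$. Let $J$ have the normalized clique indicators as its columns, and let $O$ be an $s\times s$ orthogonal matrix. Then

$$\frac1{2\sqrt s}\begin{bmatrix}I&O^\top J^\top\\ JO&JJ^\top\end{bmatrix}\in\mathcal K_G .$$

Half of its squared norm lies on the $s^{5/2}$ hub edges, and for a normalized Hadamard matrix $O$ it is spread evenly over them. However, a subgraph with $e\ge s^2$ edges has maximum degree at least $e/(2s)$, and hence regularity at most $8s^2/e$. So $O(s^2\log^9 s)$ triplets suffice for any fixed accuracy.

## 5. Learning a hub-sparse PD metric

Let $\mathcal H_s$ be the union of the classes $\mathcal K_G$ over all graphs whose edges can be covered by $s$ features. This is the sparse-COMET model, with the hub set unknown. Put

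$$\Psi_n(s)=\min\Big\{1,\ \frac dn+\min\Big\{\frac{sd}n,\ \Big(\frac{s^2}n\Big)^{1/3}\Big\}\Big\}.$$

**Theorem 3 (Hubs are optimal)** *Let $1\le s\le d/2$ and $n\ge1$.*

*(a) $\mathrm{Risk}_n(\mathcal H_s)\asymp\Psi_n(s)$.*

*(b) Every graph $G$ with at least $sd/2$ edges has $\mathrm{Risk}_n(\mathcal K_G)\ge c\,\Psi_n(s)$.*

*(c) A polynomial-time learner, given $s$ but not the hubs, has risk at most $C\big(d/n+(s^2L/n)^{1/3}\big)$ on $\mathcal H_s$.*

See Appendix D for the proof. The full pattern with $s$ hubs has between $sd/2$ and $sd$ edges. Parts (a) and (b) therefore say that it is the cheapest pattern of its size, at all sample sizes and with no logarithmic loss. This holds even though the hubs must be found from data while the competing pattern is given.

## 6. Learning the pattern from data

In fact no pattern has to be supplied. Let $G(W)$ be the graph of nonzero off-diagonal entries of $W$.

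**Theorem 4 (Unknown pattern)** *There is a single learner such that, for every $W^*\succeq0$ with $\|W^*\|\le1$,*

$$\mathbb E\|\widehat W-W^*\|^2\le CL^3\,\Phi_n(G(W^*)).$$

A union bound over patterns would not prove this, since naming a pattern can take far more than $n$ bits. The learner of Appendix E enumerates cores and blocks, but it does not have to name the edges inside the blocks. It takes exponential time.

## 7. Sample complexity

Table 1 restates Eq. (3) and Theorems 1 and 3 as sample sizes.

| PATTERN | WITHOUT PD | WITH PD |
|---|---|---|
| Diagonal | $d/\varepsilon$ | $d/\varepsilon$ |
| Regular of degree $s$ | $sd/\varepsilon$ | $sd/\varepsilon$ |
| $s$ hubs | $sd/\varepsilon$ | $d/\varepsilon+\min\{sd/\varepsilon,\ s^2/\varepsilon^3\}$ |
| Any pattern with $sd$ edges | $sd/\varepsilon$ | at least the entry above |

Table 1: Number of triplets needed for a small squared error $\varepsilon$, up to constant factors.

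At a small fixed accuracy, the PD constraint saves at most a factor of order $sd/(d+s^2)$. The largest possible saving is thus of order $\sqrt d$, and $\sqrt d$ hubs attain it.

## 8. Summary

We determined, up to logarithmic factors, how many triplets are needed to learn a PD metric with any sparsity pattern. The answer depends on the nearly regular subgraphs of the pattern, and the hub structure of sparse-COMET is optimal up to constants.

The results have three limits. They assume logistic labels and the conditioning in Eq. (1). The power of the logarithm in Theorem 1 may not be sharp. Finally, we do not know whether Theorem 4 can be attained in polynomial time, and we make no claim about the risk of the original sparse-COMET algorithm.

## Appendix A. Decomposing a light graph

Here $G$ is $(R,\delta)$-light, $R\ge d$ is an integer, and $\delta\le1/8$ is a power of two. Put $k_l=2^{L-1-l}$, so that $d\le k_0<2d$ and $k_{L-1}=1$.

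**Lemma 5 (Removing hubs)** *Let $m$ be a positive integer with $\delta m\le R$, and let $A$ be a set of at most $m$ vertices. One can find in polynomial time sets $S\subseteq Y$, with $A\subseteq Y$ and $|S|\le4\delta m$, such that:*

*(i) the graph induced on $Y\setminus S$ has fewer than $R$ edges and maximum degree at most $R/(\delta m)$;*

*(ii) every vertex outside $Y$ has at most $R/m$ neighbors in $Y\setminus S$.*

**Proof** Put $a=\lfloor R/(\delta m)\rfloor\ge1$ and $b=\lfloor R/m\rfloor+1$. Then $b\le a$, since either $b=1$ or $b\le2R/m$.

We grow a subgraph $H$ on a vertex set $Y$, starting with $Y=A$ and no edges. A vertex of $Y$ is *open* if its degree in $H$ is less than $a$. Two moves are allowed:

- Add to $H$ a new edge of $G$ whose endpoints are both open.
- If a vertex outside $Y$ has $b$ open neighbors, add it to $Y$ and add these $b$ edges to $H$.

Both moves preserve $\Delta(H)\le a$. Stop when $e(H)\ge R$ or when no move applies.

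Suppose that $e(H)\ge R$ at the end, after $t$ moves of the second kind. Then $(t-1)b<R<mb$, so $t\le m$ and $|Y|\le2m$. Hence $\mathrm{reg}(H)\ge2R/(2ma)\ge\delta$, which contradicts lightness.

Therefore $e(H)<R$ and no move applies. Let $S$ be the set of vertices of $Y$ that are not open. Since $a\ge R/(2\delta m)$, we have $|S|\le2R/a\le4\delta m$. Every edge of $G$ inside $Y\setminus S$ belongs to $H$, which gives (i). Every vertex outside $Y$ has fewer than $b$ open neighbors, which gives (ii). ■

**Proof [Lemma 2]** Let $A_0$ contain all vertices. Put $m_l=k_l/(8\delta)$, an integer with $m_l\ge k_l$ and $\delta m_l\le R$. For $l=0,\dots,L-1$, apply Lemma 5 to $(A_l,m_l)$, and call the resulting sets $A_{l+1}\subseteq Y_l$. By induction $|A_{l+1}|\le k_l/2$, so each application is valid and $A_L$ is empty.

The *level* of a vertex is the largest $l$ for which it lies in $A_l$. Let $T_l$ be the set of vertices of level $l$. Then $|T_l|\le k_l$ and $T_l\subseteq Y_l\setminus A_{l+1}$.

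Consider an edge $ij$ with $i\in T_l$, $j\in T_{l'}$ and $l'\le l$. Neither endpoint lies in $A_{l+1}$. If $j\in Y_l$, put the edge in the core. By (i), fewer than $LR$ edges are placed there in this way.

Otherwise $l'<l$, and the edge joins $A=T_l$ to $B=T_{l'}\setminus Y_l$. By (ii), each vertex of $B$ has at most $R/m_l$ neighbors in $A$. If $k_{l'}\le m_l$, there are at most $R$ edges between $A$ and $B$, and we put them in the core too. In total the core has at most $LR+\binom L2R\le L^2R$ edges.

If $k_{l'}>m_l$, declare $(A,B,m_l)$ a block. Then $|A|\le k_l=8\delta m_l$ and $m_l<2d$. By (i) at level $l'$, and since $k_{l'}\le2R$,

$$|N_j|\le1+\frac{8R}{k_{l'}}\le\frac{10R}{k_{l'}}\le\frac{10R}{m_l}.\qquad■$$

**Lemma 6 (Edge count)** $\ e(G)\le6R+16d\sqrt{\delta R}$.

**Proof** Build $A_0,A_1,\dots$ as above, but with $m=k_l$ at stage $l$. This is valid because $|A_{l+1}|\le4\delta k_l\le k_l/2$. By (i) and (ii), at most $R+dR/k_l\le3dR/k_l$ edges meet $A_l$ and avoid $A_{l+1}$.

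Fix $l$ and write $k=k_l$. Every edge either meets $A_{l+1}$ or is counted at one of the stages $0,\dots,l$. Hence

$$e(G)\le6dR/k+4\delta kd .$$

If $\sqrt{R/\delta}\le k_0$, choose $k$ between $\frac12\sqrt{R/\delta}$ and $\sqrt{R/\delta}$. Otherwise choose $k=k_0$. Either choice gives the claim. ■

## Appendix B. Convergence proofs

We first verify Eq. (2). The Hessian is $\nabla^2F(W)[V,V]=\mathbb E\,\sigma'(\langle X,W\rangle)\langle X,V\rangle^2$. For $\|V\|=1$, Eq. (1) gives $\mathbb E\langle X,V\rangle^2\le2\kappa^2$, so we may take $\beta=\kappa^2$. By Cauchy–Schwarz and Eq. (1), there is a $t=t(\kappa)$ such that the event $|\langle X,W\rangle|>t$ contributes at most $1/(2\kappa^2)$ to $\mathbb E\langle X,V\rangle^2$. So we may take $\alpha=\sigma'(t)/(2\kappa^2)$.

Next we prove a general guarantee for Algorithm 1, and then check its two conditions. Let $\gamma^*(Z)=\sup\{\langle Z,U\rangle:\gamma(U)\le1\}$. A *noise matrix of size $N$* is an average of $N$ independent copies of $\xi X-\mathbb E[\xi X]$, where the scalar $\xi$ may depend on $X$ and satisfies $|\xi|\le1$. A centered average of log-loss gradients has this form.

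**Lemma 7 (Contraction)** *Let $\mathcal K$ be a closed convex subset of the unit ball with $0\in\mathcal K$. Let $\gamma$ be a norm on a subspace containing $\mathcal K$. Assume:*

*(A) for all $W,W'\in\mathcal K$ there is a $V'$ with $\gamma(V')\le\|W-W'\|$ and $\|W-W'-V'\|\le\eta$;*

*(B) every noise matrix $Z$ of size $N\ge w$ satisfies $\mathbb E\gamma^*(Z)^2\le w/N$.*

*Then Algorithm 1 has risk at most $C\big(\eta^2+w/n+\mathrm{dist}(W^*,\mathcal K)^2\big)$.*

**Proof** Let $W^\circ$ be the projection of $W^*$ onto $\mathcal K$, and put $\epsilon=\|W^*-W^\circ\|$. Condition on $W_k$. Let $V=W^\circ-W_k$, and take $V'$ from (A).

Write $g=\bar g+Z$, where $\bar g=-\nabla F(W_k)/\beta$ and $\beta Z$ is a noise matrix of size $n_k$. We have $\bar g=\mathcal M(W^*-W_k)/\beta$, where $\mathcal M$ is the average Hessian on the segment from $W_k$ to $W^*$. Eq. (2) therefore gives $\|\bar g-V\|\le\theta\|V\|+\epsilon$.

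The objective in line 5 is strongly convex, so its minimizer $U$ satisfies

$$\|g-U\|^2+\lambda\gamma(U)^2+\|U-V'\|^2\le\|g-V'\|^2+\lambda\gamma(V')^2 .$$

We also have

$$\|g-V'\|^2-\|g-U\|^2\le\|\bar g-V'\|^2+2\langle Z,U-V'\rangle,$$

$$2\langle Z,U-V'\rangle\le\lambda\gamma(U)^2+\lambda\gamma(V')^2+2\gamma^*(Z)^2/\lambda .$$

Together these yield $\|U-V'\|^2\le\|\bar g-V'\|^2+2\lambda\|V\|^2+2\gamma^*(Z)^2/\lambda$. Projection onto $\mathcal K$ does not increase the distance to $W^\circ$, and $\sqrt{2\lambda}=(1-\theta)/2$. Hence

$$\|W_{k+1}-W^\circ\|\le\|U-V\|\le\tfrac{1+\theta}2\|W_k-W^\circ\|+2\eta+\epsilon+\sqrt{2/\lambda}\ \gamma^*(Z). \tag{7}$$

By (B), the last term has root mean square at most $C\omega^k$. Since $(1+\theta)/2<\omega<1$, after $K$ rounds

$$\big(\mathbb E\|W_K-W^\circ\|^2\big)^{1/2}\le C(\omega^K+\eta+\epsilon).$$

When the algorithm stops, $n<\sum_{k\le K}n_k\le Cw\,\omega^{-2K}$. Thus $\omega^{2K}\le Cw/n$. ■

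**Lemma 8 (Approximation)** *For $\mathcal K_G$ and the norm of Eq. (6), condition (A) holds with $\eta^2=16L\sqrt\delta$.*

**Proof** Let $W,W'\in\mathcal K_G$ and $V=W-W'$. For a set $T$ of features, put $a_T=(\|W_{TT}\|^2+\|W'_{TT}\|^2)^{1/2}$.

Fix a block. Write $M=W_{BB}$, $M'=W'_{BB}$ and $\Gamma=M^2+M'^2$. Let $P$ be the spectral projector of $\Gamma$ onto the eigenvalues greater than $a_B^2/m$, and let $Q=I-P$.

*The part $V_{AB}Q$ is small.* Since $QM^2Q\preceq Q\Gamma Q$, we have $\|QMQ\|_{\rm op}\le a_B/\sqrt m$, and likewise for $M'$. Eq. (5) and $|A|\le8\delta m$ give

$$\|V_{AB}Q\|^2\le2\sqrt{8\delta}\,\big(\|W_{AA}\|+\|W'_{AA}\|\big)\,a_B\le8\sqrt\delta\,a_Aa_B .$$

By property 1 of Lemma 2, $\sum_{\rm blocks}a_Aa_B\le\frac12(\sum_la_{T_l})^2\le L$. Hence

$$\sum_{\rm blocks}\|V_{AB}Q\|^2\le8L\sqrt\delta . \tag{8}$$

*The part $V_{AB}P$ has a small penalty.* Let $\Gamma^+$ be the pseudoinverse, and set

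$$\Xi=V_{AB}P\Gamma^+M,\qquad \Xi'=V_{AB}P\Gamma^+M'.$$

Then $V_{AB}P=\Xi M+\Xi'M'$, and

$$a_B^2\big(\|\Xi\|^2+\|\Xi'\|^2\big)=a_B^2\,\mathrm{tr}\big(V_{AB}P\Gamma^+V_{AB}^\top\big)\le m\|V_{AB}\|^2 .$$

For $j\in B$, let $U_j=\Xi_{\cdot j}M_{j\cdot}+\Xi'_{\cdot j}M'_{j\cdot}$. This matrix is supported on $A\times N_j$, and $\sum_jU_j=V_{AB}P$. By Cauchy–Schwarz,

$$\sum_{j\in B}\|U_j\|_*\le a_B\big(\|\Xi\|^2+\|\Xi'\|^2\big)^{1/2}\le\sqrt m\,\|V_{AB}\|. \tag{9}$$

Let $U_0$ be the restriction of $V$ to the diagonal and the core, and put $V'=U_0+\sum_{\rm blocks}\sum_jP_G(U_j+U_j^\top)$. There are fewer than $L^2$ blocks and they occupy disjoint entries, so $\sum_{\rm blocks}\|V_{AB}\|\le L\|V\|$. Eq. (9) then gives $\gamma(V')\le\|V\|$. Finally, $V=P_GV$, so Eq. (8) gives $\|V-V'\|^2\le2\sum_{\rm blocks}\|V_{AB}Q\|^2\le16L\sqrt\delta$. ■

**Lemma 9 (Noise)** *For the norm of Eq. (6), condition (B) holds with $w=CL^3R$.*

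**Proof** Let $P_0$ restrict a matrix to the diagonal and the core. For symmetric $Z$,

$$\gamma^*(Z)=\|P_0Z\|+2L\max_{{\rm blocks},\,j}\sqrt m\,\big\|(P_GZ)_{A,N_j}\big\|_{\rm op}.$$

By Eq. (1), $\mathbb E\|P_0Z\|^2\le C(d+|E_0|)/N\le CL^2R/N$.

For the maximum we use the main theorem of Tropp (2016). Let $S_t$ be independent centered $d_1\times d_2$ matrices, and let $\nu$ be the larger of $\|\sum_t\mathbb ES_tS_t^\top\|_{\rm op}$ and $\|\sum_t\mathbb ES_t^\top S_t\|_{\rm op}$. Then

$$\mathbb E\Big\|\sum_tS_t\Big\|_{\rm op}^2\le C\nu\log(d_1+d_2)+C\log^2(d_1+d_2)\ \mathbb E\max_t\|S_t\|_{\rm op}^2 .$$

We apply this to the direct sum of all the matrices $\sqrt m\,(P_GZ)_{A,N_j}$. Here $d_1+d_2\le d^4$.

By property 4 of Lemma 2, the edges in $A\times N_j$ number at most $10R/m$ in every row and column. For a unit vector $x\in\mathbb R^A$, Eq. (1) gives

$$\mathbb E\big\|x^\top(P_GX)_{A,N_j}\big\|^2=\sum_{k\in N_j}\mathbb E\Big(\sum_{i\in A,\ i\sim k}x_iX_{ik}\Big)^2\le C\sum_{k\in N_j}\ \sum_{i\in A,\ i\sim k}x_i^2\le\frac{CR}m .$$

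The same bound holds for the transpose. Multiplying by $\xi$ and centering do not increase these second moments, so $\nu\le CR/N$.

Each row and column also has at most $d$ entries, and so at most $\sqrt{10Rd/m}$ edges. It follows that $\sqrt m\,\|(P_GX)_{A,N_j}\|_{\rm op}\le\sqrt{10Rd}\,\max_{i,k}|X_{ik}|$. The entries of $X$ are subexponential, so $\mathbb E\max_t\|S_t\|_{\rm op}^2\le CRd\log^2(Nd)/N^2$.

The mean square of the maximum is therefore at most

$$\frac{CLR}N\Big(1+\frac{Ld\log^2(Nd)}N\Big).$$

This is at most $CLR/N$ for $N\ge L^3d$. Hence $\mathbb E\gamma^*(Z)^2\le CL^3R/N$. ■

**Proof [Theorem 1, upper bound]** If $\Phi_n(G)>1/4$, output zero. Otherwise use Eq. (4) with $\phi=\Phi_n(G)$. Lemmas 8 and 9 give $\eta^2\le CL\phi$ and $w/n\le CL^3\phi$. Lemma 7 completes the proof. ■

## Appendix C. Lower bounds

We use the lemmas of Fano and Assouad (Tsybakov, 2009). The Kullback–Leibler divergence between the laws of one observation under $W$ and $W'$ is an excess log-loss. By Eq. (2) it is at most $\frac\beta2\|W-W'\|^2$.

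Apply Assouad's lemma to the diagonal matrices with entries in $\{0,a\}$, where $a^2=c\min\{1/n,1/d\}$. This gives

$$\mathrm{Risk}_n(\mathcal K_G)\ge c\min\{1,d/n\}. \tag{10}$$

The same argument on all $d+e(G)$ free entries gives the lower bound in Eq. (3).

To use the edges under the PD constraint, we need many sign patterns that one small diagonal makes semidefinite.

**Lemma 10 (A common diagonal)** *Let $H$ have $e$ edges, regularity $\rho$ and no isolated vertices. Put $D=\mathrm{diag}(\sqrt{\deg_H(i)})$ and $\tau=4800\rho^{-1/4}$. For at least half of the $2^e$ signed adjacency matrices $Z$ of $H$, one can set the entries of at most $e/100$ edges to zero so that the resulting matrix $Z'$ satisfies $\tau D+Z'\succeq0$.*

**Proof** Write $u_i=\deg_H(i)^{1/4}$. Semidefinite duality and Grothendieck's inequality, whose constant is less than $2$ (Vershynin, 2018), give

$$\min\Big\{\sum_iu_i^2t_i:\ \mathrm{diag}(t)+Z\succeq0\Big\}=\max_{\Omega\succeq0,\ \Omega_{ii}=u_i^2}\langle-Z,\Omega\rangle\le2\max_{x,x'\in\{\pm1\}^{v(H)}}\sum_{i,j}u_iu_jZ_{ij}x_ix'_j. \tag{11}$$

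Choose the signs at random. Let $\Lambda$ be the upper triangular part of $(u_iu_jZ_{ij})$, with rows $\Lambda_i$. The right side of Eq. (11) is at most $4\max_x\sum_i|\langle\Lambda_i,x\rangle|$.

The rows are independent. Symmetrization and contraction, with new random signs $\zeta_i$, give

$$\mathbb E\max_x\sum_i|\langle\Lambda_i,x\rangle|\le\sum_i\|\Lambda_i\|+2\,\mathbb E\max_x\sum_i\zeta_i\langle\Lambda_i,x\rangle\le\sum_i\|\Lambda_i\|+2\sum_j\|\Lambda_{\cdot j}\| .$$

The row and column norms do not depend on the signs. By Cauchy–Schwarz, each of the two sums is at most

$$\sum_iu_i\Big(\sum_{j\sim i}u_j^2\Big)^{1/2}\le\Big(\sum_iu_i^2\Big)^{1/2}\Big(\sum_ju_j^6\Big)^{1/2}\le\big(2e\,v(H)\big)^{1/4}\big(2e\sqrt{\Delta(H)}\big)^{1/2}=2e\rho^{-1/4}.$$

So the minimum in Eq. (11) has expectation at most $24e\rho^{-1/4}$. It is at most $48e\rho^{-1/4}$ for at least half of the matrices $Z$.

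Fix such a $Z$ and a minimizer $t$, whose entries are nonnegative. Call $i$ *bad* if $t_i>\tau u_i^2$. The degrees of the bad vertices sum to at most $\tau^{-1}\sum_iu_i^2t_i\le e/100$. Obtain $Z'$ by setting their rows and columns to zero. On the other vertices, $\tau D+Z'$ dominates a principal submatrix of $\mathrm{diag}(t)+Z$. On the bad vertices it is diagonal and positive. ■

**Proof [Theorem 1, lower bound]** Fix $H\subseteq G$. Deleting isolated vertices only raises its regularity, so assume there are none. By Eq. (10), it suffices to show that the risk is at least $c\min\{e/n,\sqrt\rho\}$ when $e\ge100$.

By Hoeffding's inequality, a Hamming ball of radius $e/4$ contains at most a fraction $\exp(-e/8)$ of all sign patterns. Among the patterns of Lemma 10 we can therefore choose at least $\frac12\exp(e/8)$ that differ pairwise on more than $e/4$ edges. For each, define

$$W_Z=a(\tau D+Z'),\qquad a^2=\min\Big\{\frac1{200\beta n},\ \frac1{4e\tau^2}\Big\},$$

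padded with zeros outside $H$. Since $\|W_Z\|^2\le a^2(2e\tau^2+2e)\le1$, these matrices lie in $\mathcal K_G$.

They share a diagonal, and any two have opposite signs on at least $e/4-e/50$ edges. Their pairwise squared distances thus lie between $a^2e$ and $8a^2e$. The divergence between any two laws of the sample is at most $4\beta na^2e\le e/50$. Fano's lemma gives a risk of at least $ca^2e\ge c\min\{e/n,\sqrt\rho\}$. ■

## Appendix D. Proofs for hub-sparse metrics

We use the following standard form of the local entropy argument.

**Lemma 11 (Finite classes)** *Let $\mathcal N$ be a finite subset of the unit ball, and let $1\le D\le n\eta^2$. Suppose that $\mathrm{dist}(W^*,\mathcal N)\le\eta$, and that for every $r\ge\eta$ at most $(5r/\eta)^D$ points of $\mathcal N$ lie within distance $r$ of $W^*$. Then a minimizer of the empirical log-loss over $\mathcal N$ has risk at most $C\eta^2$.*

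**Proof** Fix $W_0\in\mathcal N$ within $\eta$ of $W^*$. Let $r=2^j\eta$ with $j\ge j_0$, where $j_0$ is a large constant. Consider $W\in\mathcal N$ with $r<\|W-W^*\|\le2r$, which forces $r\le2$.

On one triplet, the loss of $W$ minus the loss of $W_0$ has mean at least $\alpha r^2/2-\beta\eta^2/2\ge\alpha r^2/4$. It is bounded in absolute value by $|\langle X,W-W_0\rangle|$, whose subexponential norm is at most $3\kappa r$. By Bernstein's inequality, $W$ does at least as well as $W_0$ on the sample with probability at most $\exp(-cnr^2)$.

The minimizer thus lies in this shell with probability at most $(10\cdot2^j)^D\exp(-c4^jn\eta^2)\le\exp(-c4^j/2)$. Multiplying by $4^{j+1}\eta^2$ and summing over $j\ge j_0$ proves the claim. ■

We apply the lemma to a union of at most $3^d$ subspaces, each of dimension at most $D_0$. Take a maximal $\eta/2$-separated subset of the unit ball of each subspace. A volume bound verifies the counting condition with $D=d+D_0$. If $W^*$ lies within distance $b$ of one of these unit balls, then choosing $\eta^2=\max\{4b^2,D/n\}$ gives risk at most

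$$C\big(b^2+(d+D_0)/n\big). \tag{12}$$

With a single subspace, this is the upper bound in Eq. (3).

**Proof [Theorem 3]** *Part (b).* Put $\phi=\Phi_n(G)$. By Theorem 1, it suffices to show that $\phi\ge c\Psi_n(s)$. We may assume $\phi\le1/4$, so that $\phi\ge d/n$. Eq. (4) and Lemma 6 give

$$sd/2\le e(G)\le C\big(n\phi+d\sqrt{n\phi^3}\big).$$

Hence $\phi\ge c\min\{sd/n,(s^2/n)^{1/3}\}$.

*Part (a).* The lower bound follows from (b), applied to the full pattern with $s$ hubs. For the upper bound we may assume $n\ge s^2$, since otherwise $\Psi_n(s)=1$.

Let $W\in\mathcal H_s$ have hub set $S$, with $|S|=s$, and let $m\ge s$ be an integer. Let $T$ contain the $m$ other features with the largest diagonal entries, or all of them if there are fewer than $m$. Let $B$ contain the rest.

The matrix $W_{BB}$ is diagonal, with entries at most $1/\sqrt m$. Eq. (5) with $Q=I$ gives $\|W_{SB}\|^2\le\sqrt{s/m}$. Setting $W_{SB}$ and $W_{BS}$ to zero moves $W$ into a subspace of dimension at most $d+2sm$. There are at most $3^d$ such subspaces, one for each choice of $(S,T)$. By Eq. (12), the risk is at most

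$$C\big(d/n+sm/n+\sqrt{s/m}\big).$$

Taking $m=\lceil(n^2/s)^{1/3}\rceil$ gives $C(d/n+(s^2/n)^{1/3})$. Taking $m=d$ makes $B$ empty, which removes the last term and gives $Csd/n$.

*Part (c).* We place $\mathcal H_s$ in an $\ell_{4/3}$ ball, and then use the usual thresholding estimate for such balls (Donoho and Johnstone, 1994).

Let $W\in\mathcal H_s$ have hub set $S$. We omit indices with $W_{jj}=0$, whose rows vanish. For $i\in S$, the Schur complement condition gives $\sum_{j\notin S}W_{ij}^2/W_{jj}\le W_{ii}$. By Hölder's inequality,

$$\sum_{i\in S,\ j\notin S}|W_{ij}|^{4/3}\le\Big(\sum_{i\in S}W_{ii}\Big)^{2/3}\Big(s\sum_{j\notin S}W_{jj}^2\Big)^{1/3}\le s^{2/3}.$$

Hölder's inequality also bounds the sum over $S\times S$ by $s^{2/3}$. So $\mathcal H_s$ lies in the convex set

$$\mathcal K=\Big\{W\succeq0:\ \|W\|\le1,\ \sum_{i\ne j}|W_{ij}|^{4/3}\le3s^{2/3}\Big\}.$$

Put $t=\sqrt{L/n}$ and $k=8s^{2/3}t^{-4/3}$. We run Algorithm 1 on $\mathcal K$ with the norm

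$$\gamma(U)=\max\Big\{\|\mathrm{diag}\,U\|,\ k^{-1/2}\sum_{i\ne j}|U_{ij}|\Big\}.$$

A difference $V$ of two members of $\mathcal K$ satisfies $\sum_{i\ne j}|V_{ij}|^{4/3}\le8s^{2/3}$. Obtain $V'$ by deleting the off-diagonal entries smaller than $t$ in absolute value. At most $k$ off-diagonal entries remain, so $\gamma(V')\le\|V\|$. Also $\|V-V'\|^2\le8s^{2/3}t^{2/3}=kL/n$. Thus (A) holds with $\eta^2=kL/n$.

The dual norm is $\|\mathrm{diag}\,Z\|+\sqrt k\max_{i\ne j}|Z_{ij}|$. Bernstein's inequality and a union bound give (B) with $w=C(d+kL)$. Since $kL/n=8(s^2L/n)^{1/3}$, Lemma 7 completes the proof. ■

## Appendix E. Proof for an unknown pattern

Let $\mathcal U(\phi)$ be the set of $W\succeq0$ with $\|W\|\le1$ and $\Phi_n(G(W))\le\phi$.

**Lemma 12 (Known rate)** *There is a learner, depending on $\phi$ and taking values in the unit ball, whose risk on $\mathcal U(\phi)$ is at most $CL^3\phi$.*

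**Proof** We may assume that $\phi\le1/4$ and that $\mathcal U(\phi)$ is not empty. Take $R,\delta$ from Eq. (4). We divide $\mathcal U(\phi)$ into cells and bound the local entropy of each cell.

*Cells.* For $W\in\mathcal U(\phi)$, apply Lemma 2 to $G(W)$. The *record* of $W$ consists of:

- the sets $T_l$ and $Y_l$ of Appendix A, which determine the blocks;
- the core $E_0$;
- the entries of $W$ on the diagonal and the core, rounded to multiples of $d^{-3}$.

There are at most $\exp(CL^3R)$ records. A *cell* is the set of matrices with a given record.

*A linear map for each cell.* Fix a cell. All edges inside the set $B$ of a block belong to the core. The record therefore determines a symmetric matrix $M$ with $\|W_{BB}-M\|\le d^{-2}$ for every $W$ in the cell.

Let $P$ project onto $m$ eigenvectors of $M$ with the largest absolute eigenvalues, or let $P=I$ if $|B|\le m$. Put $Q=I-P$. Since $m\le2d$,

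$$\|QW_{BB}Q\|_{\rm op}\le\frac{\|M\|}{\sqrt m}+d^{-2}\le\frac{\|W_{BB}\|+2/d}{\sqrt m}.$$

Eq. (5) then gives

$$\sum_{\rm blocks}\|W_{AB}Q\|^2\le\sqrt{8\delta}\,\Big(\frac L2+\frac{L^2}d\Big)\le5L\sqrt\delta .$$

Define a linear map $\Pi$ on symmetric matrices $V$. It keeps the diagonal and the core, replaces each $V_{AB}$ by $V_{AB}P$ and each $V_{BA}$ by $PV_{BA}$, and sets all other entries to zero. Every $W$ in the cell satisfies $\|W-\Pi W\|\le\eta_0$, where $\eta_0^2=10L\sqrt\delta$.

*Local entropy.* Let $W,W'$ lie in the cell, and suppose that $V=W-W'$ has norm at most $r$. Their patterns may differ, but each column of each $V_{AB}$ has at most $2R/m$ nonzero entries.

Let $I_{ij}$ be the symmetric indicator matrix of the pair $\{i,j\}$. For $(i,j)\in A\times B$ we have $\|\Pi I_{ij}\|^2=2P_{jj}$. Since $\mathrm{tr}\,P\le m$,

$$\sum_{i\le j:\ V_{ij}\ne0}\|\Pi I_{ij}\|^2\le d+2|E_0|+\sum_{\rm blocks}\frac{4R}m\,\mathrm{tr}\,P\le5L^2R .$$

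By Cauchy–Schwarz, $\Pi V$ is a combination of the normalized nonzero matrices $\Pi I_{ij}$, with absolute coefficients summing to at most $b=r\sqrt{5L^2R}$. There are at most $d^2$ of these unit vectors, and they depend only on the cell.

We now use Maurey's sampling argument. The matrix $\Pi V$ is the mean of a random element that equals either zero or $\pm b$ times one of the unit vectors. The average of $k=320L^2R$ independent copies has mean squared distance at most $b^2/k=(r/8)^2$ from $\Pi V$. So $\Pi V$ lies within $r/8$ of one of at most $(2d^2+1)^k$ fixed points.

If $r\ge16\eta_0$, then $V$ lies within $r/8+2\eta_0\le r/4$ of such a point. Consequently, for $r\ge16\eta_0$, any subset of the cell of diameter at most $r$ splits into at most $\exp(CL^3R)$ subsets of diameter at most $r/2$.

*The learner.* Let $\eta\ge16\eta_0$. In each cell choose a maximal set with pairwise distances greater than $\eta$, and let $\mathcal N$ be the union of these sets. Every member of $\mathcal U(\phi)$ lies within $\eta$ of $\mathcal N$.

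A ball of radius $r\ge\eta$ meets each cell in a set of diameter at most $2r$. Splitting this set $\lceil\log_2(2r/\eta)\rceil$ times leaves at most one point of $\mathcal N$ in each part. Summing over cells, the ball contains at most $(5r/\eta)^D$ points of $\mathcal N$, where $D=CL^3R$.

Apply Lemma 11 with $\eta^2=\max\{256\eta_0^2,D/n\}\le CL^3\phi$. ■

**Proof [Theorem 4]** The case $n=1$ is trivial. Let $n'=\lfloor n/2\rfloor$. On the first $n'$ triplets, run the learner of Lemma 12 for each of the values $\phi=2^id/n'$, where $0\le i\le L-1$. Among the $L$ outputs, choose the one with the least log-loss on the next $n'$ triplets.

Put $\phi^*=\Phi_{n'}(G(W^*))\le3\Phi_n(G(W^*))$. If $\phi^*=1$, the claim holds because all outputs lie in the unit ball. Otherwise $d/n'\le\phi^*\le d^2/n'$, so one of the values of $\phi$ lies in $[\phi^*,2\phi^*]$. The corresponding output has risk at most $CL^3\phi^*$.

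Condition on the first half of the sample, and let $b$ be the distance from $W^*$ to the nearest output. Lemma 11, with $D=L$ and $\eta^2=\max\{b^2,L/n'\}$, bounds the conditional risk by $C(b^2+L/n')$. Since $L/n'\le d/n'\le\phi^*$, taking expectations proves the theorem. Projecting the result onto the semidefinite cone can only reduce its error. ■
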